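\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dtv}{\mathrm{d}_{\TV}}
\newcommand{\icx}{\leq_{\mathrm{icx}}}

\title{The Exact Worst-Case Cost of\\Mismatched Guesswork on a Finite Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A guesser who orders $n$ symbols by a model $q$, while the secret follows a
distribution $p$, pays a cost for the mismatch. Mariona, Esfahanizadeh,
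D'Oliveira, and M\'edard bounded the expected number of extra guesses by
$2(n-1)\epsilon$ at total variation distance $\epsilon$, showed this to be
sharp for $\epsilon\leq1/n$, and asked about higher moments and other
distances. We prove that the uniform model is least favorable for every
positive moment of guesswork and every divergence satisfying the data
processing inequality, even with finite side information. More generally, we
characterize the nondecreasing costs of the number of guesses for which this
holds for all $n$. Among the consequences are exact formulas for the worst-case
cost, for all positive moments and all radii, in total variation and in
relative entropy. For the first moment in total variation, the worst case is
$2(n-1-k)\epsilon+k(k+1)/n$ with $k=\lfloor n\epsilon\rfloor$, which is
strictly below the earlier bound whenever $\epsilon>1/n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

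A secret $X$ is drawn from a distribution $p$ on $[n]=\{1,\dots,n\}$. A guesser
fixes a permutation $G$ of $[n]$ and tests the symbols one at a time, reaching
the symbol $x$ on attempt $G(x)$. Finding the secret on attempt $k$ costs
$c(k)$, where $c$ is nondecreasing. The choice $c(k)=k$ gives the guesswork of
Massey \cite{Mas94}, and $c(k)=k^\rho$ gives the moments studied by Arikan
\cite{Ari96}.

A guesser who believes in a model $q$ uses an order $G_q$ of nonincreasing
$q$-probability instead of the correct order $G_p$, and so loses
\begin{equation*}
 \delta_c(p,q)=\min_{G_q}\E_{X\sim p}\bigl[c(G_q(X))-c(G_p(X))\bigr],
\end{equation*}
where the minimum resolves ties in $q$. We ask exactly how large this loss can
be when $D(p\|q)\leq\epsilon$, for a divergence $D$ that satisfies the data
processing inequality. We make three contributions.

(1) With $u_n$ the uniform distribution on $[n]$, we prove that
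\begin{multline}\label{eq:intro}
 \sup_{p,q:\,D(p\|q)\leq\epsilon}\delta_c(p,q)\\
 =\sup_{r:\,D(r\|u_n)\leq\epsilon}\ \sum_{k=1}^n r_k\bigl[c(k)-c(n+1-k)\bigr]
\end{multline}
holds for all $n$, $D$, and $\epsilon$ if and only if
$k\mapsto\sum_{i\leq k}i\,[c(i+1)-c(i)]$ is superadditive
(Theorem~\ref{th:main}). Every positive moment, the logarithm, and every convex
cost satisfy this condition, and for such costs finite side information does
not change the worst case. The right side of \eqref{eq:intro} maximizes one
fixed linear function over a single ball.

(2) We evaluate \eqref{eq:intro} for total variation and, when $c$ is strictly
increasing, for relative entropy (Theorem~\ref{th:tv} and
Corollary~\ref{cr:kl}). For $c(k)=k$ and total variation radius
$\epsilon\in[0,1]$, the worst case is
\begin{equation}\label{eq:first}
 2(n-1-k)\epsilon+\frac{k(k+1)}{n},\qquad k=\lfloor n\epsilon\rfloor.
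\end{equation}

(3) For an arbitrary nondecreasing cost, we identify least favorable models for
every divergence when side information is allowed (Theorem~\ref{th:profile}).
In total variation we compute the worst case for every such cost, both with and
without side information (Theorem~\ref{th:tv} and
Proposition~\ref{pr:allcosts}).

\subsection{Related Work}

The closest work is that of Mariona, Esfahanizadeh, D'Oliveira, and M\'edard
\cite{MEDM23}; see also \cite{Mar24}. For $c(k)=k$, they wrote the loss as a
weighted Kendall tau divergence and used tournament designs to bound it by
$2(n-1)\epsilon$ at total variation radius $\epsilon$ \cite[Thm.~2]{MEDM23}.
They showed that the bound can be approached when $\epsilon\leq1/n$, suggested
that it is not attained in that range, and proposed higher moments and other
distances as further problems. We know of no later improvement. Formula
\eqref{eq:first} agrees with their bound for $\epsilon\leq1/n$ and is strictly
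smaller otherwise. Their bound reaches the trivial value $n-1$ at
$\epsilon=1/2$, while \eqref{eq:first} does so only at $\epsilon=1-1/n$.
Proposition~\ref{pr:strict} confirms their suggestion about attainment.

Most other work measures mismatch on a logarithmic scale. This includes the
redundancy of Sundaresan \cite{Sun07}, the large deviation analysis of
Salamatian et al.\ \cite{SLBM19}, and recent studies of noise-guessing decoders
\cite{MCY26,Raz26}. Additive losses with position-dependent costs appear in
learning to rank, where they are bounded through surrogate losses
\cite{CZ08,CUG13}. General cost vectors for guessing are used in \cite{HKDW22}.

Another line of work relates the \emph{matched} guesswork of a distribution to
its entropy or its distance from uniform. Sason and Verd\'u \cite{SV18} gave
non-asymptotic bounds of this type. Optimal bounds were found by Rioul
\cite{Rio23} for total variation and by B\'eguinot and Rioul \cite{BR24} for
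Shannon and R\'enyi entropies. When $c(k)=k$, the right side of
\eqref{eq:intro} is twice the largest advantage over blind guessing, which is
the quantity those papers optimize. What is new here is the reduction of an
arbitrary mismatched pair to a problem centered at $u_n$, together with the
exact condition on $c$ under which that reduction is valid.

We use two classical tools: the representation of a monotone distribution as a
mixture of uniform ones, which goes back to Khinchine, and Strassen's coupling
theorem \cite{Str65}. Comparing an optimal strategy with a rival outcome by
outcome is in the spirit of Cover's competitive optimality \cite{Cov91}.

After the definitions in Section~\ref{sec:prelims}, we bound the distribution
of a rival's gain in Section~\ref{sec:order}. Section~\ref{sec:dpi} turns this
bound into a channel and proves \eqref{eq:intro}. Section~\ref{sec:tv} treats
total variation, and Section~\ref{sec:conclusion} lists the questions that
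remain.

\section{Preliminaries}\label{sec:prelims}

Throughout, $n\geq2$, all alphabets are finite, logarithms are natural, and
$x_+=\max\{x,0\}$. We write $u_m$ for the uniform distribution on $[m]$ and
$e_j$ for the point mass at $j$. A \emph{cost} is a nondecreasing function
$c:\N\to\R$. We put
\begin{equation*}
 C(k)=\sum_{i=1}^k c(i),\qquad L=c(n)-c(1).
\end{equation*}

To allow side information $y\in\cY$, we consider joint distributions $P,Q$ on
$[n]\times\cY$. Lowercase $p,q$ indicate the case $|\cY|=1$. A \emph{guessing
function} is a map $G:[n]\times\cY\to[n]$ such that each $G(\cdot,y)$ is a
permutation. It is \emph{optimal} for $Q$ if, for each $y$, it lists the
symbols in nonincreasing order of $Q(\cdot,y)$. Let $\cG_Q$ be the set of such
functions. By the rearrangement inequality, each of them minimizes
$\E_Q[c(G)]$, and they are the only minimizers if $c$ is strictly increasing.

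\begin{definition}
For any $G_P\in\cG_P$, the \emph{cost of mismatch} is
\begin{equation*}
 \delta_c(P,Q)=\min_{G_Q\in\cG_Q}\E_P[c(G_Q)-c(G_P)].
\end{equation*}
We write $\bar\delta_c(P,Q)$ for the corresponding maximum.
\end{definition}

\begin{definition}
A \emph{divergence} assigns a value $D(P\|Q)\in[0,\infty]$ to each pair of
distributions on a common finite set, in such a way that $D(P\|P)=0$ and
$D(PW\|QW)\leq D(P\|Q)$ for every channel $W$.
\end{definition}

No convexity or continuity is assumed. All $f$-divergences and all R\'enyi
divergences of positive order qualify, with their arguments in either order.
We will use $\dtv(P,Q)=\frac12\sum|P-Q|$, the relative entropy $D_\KL$,
$\chi^2(P\|Q)=\sum(P-Q)^2/Q$, and $D_\infty(P\|Q)=\log\max(P/Q)$.

\begin{definition}\label{def:worst}
The \emph{worst-case cost} at radius $\epsilon\geq0$ is
\begin{equation*}
 V_D(\epsilon)=\sup\{\delta_c(p,q):D(p\|q)\leq\epsilon\},
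\end{equation*}
where $p,q$ are distributions on $[n]$. The same supremum over all finite $\cY$
and all $P,Q$ on $[n]\times\cY$ is denoted by $V_D^+(\epsilon)$.
\end{definition}

The worst case does not depend on how ties are broken.

\begin{lemma}\label{lm:ties}
Replacing $\delta_c$ by $\bar\delta_c$ in Definition~\ref{def:worst} changes
neither $V_D$ nor $V_D^+$.
\end{lemma}
\begin{proof}
Let $G_Q$ attain $\bar\delta_c(P,Q)$, and let $R$ be the distribution
proportional to $n+1-G_Q$. For $0<\gamma<1$, put
$P_\gamma=(1-\gamma)P+\gamma R$ and $Q_\gamma=(1-\gamma)Q+\gamma R$. These are
the images of $P$ and $Q$ under one channel, so
$D(P_\gamma\|Q_\gamma)\leq D(P\|Q)$. The only optimal guessing function for
$Q_\gamma$ is $G_Q$. Hence
\begin{equation*}
 \delta_c(P_\gamma,Q_\gamma)=\E_{P_\gamma}[c(G_Q)]-\min_G\E_{P_\gamma}[c(G)],
\end{equation*}
which tends to $\bar\delta_c(P,Q)$ as $\gamma\to0$. Since
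$\delta_c\leq\bar\delta_c$, the suprema agree.
\end{proof}

For real random variables $A,B$ with finitely many values, the \emph{increasing
convex order} $A\icx B$ means that $\E(A-t)_+\leq\E(B-t)_+$ for all $t\in\R$.
Strassen's theorem states that $A\icx B$ if and only if $A$ and $B$ have a
coupling with $\E[B\mid A]\geq A$ \cite{Str65}, \cite[Thm.~4.A.5]{SS07}.

\section{Guesswork and a Stochastic Order}\label{sec:order}

In this section the secret is drawn from the model $Q$ itself. A rival guessing
function $G$ cannot beat $G_Q$ on average, but it gains $c(G_Q)-c(G)$ on each
outcome, and this can be positive. We compare that gain with the gain from
reversing a list of $m$ equally likely symbols.

\begin{definition}
For $1\leq k\leq m$, let $z_m(k)=c(k)-c(m+1-k)$. The \emph{reversal gain} is
$Z_m=z_m(K)$, where $K\sim u_m$. The \emph{reversal curve}
$\Lambda_m:[0,1]\to\R$ is the piecewise linear interpolation of the values
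$\Lambda_m(k/m)=S_m(k)/m$, $0\leq k\leq m$, where
\begin{equation*}
 S_m(k)=C(m)-C(m-k)-C(k).
\end{equation*}
\end{definition}

The function $z_m$ is nondecreasing, $\E Z_m=0$, and $S_m(k)$ is the sum of the
$k$ largest values of $z_m$. Thus $\Lambda_m$ is concave, with successive
slopes $z_m(m),\dots,z_m(1)$. It vanishes at $0$ and $1$ and satisfies
$\Lambda_m(x)=\Lambda_m(1-x)$. Moreover,
\begin{align}
 \E(Z_m-t)_+&=\frac1m\max_{0\leq k\leq m}\bigl[S_m(k)-kt\bigr]\nonumber\\
 &=\max_{0\leq x\leq1}\bigl[\Lambda_m(x)-tx\bigr].\label{eq:stoploss}
\end{align}

\begin{definition}
Let $g_k=Q(G_Q=k)$ for $k\in[n]$, and let $g_{n+1}=0$. The \emph{profile} of
$Q$ is the vector with entries $\lambda_m=m(g_m-g_{m+1})$, $m\in[n]$.
\end{definition}

The sequence $g$ is nonincreasing and is the same for all $G_Q\in\cG_Q$. Hence
$\lambda$ is a distribution and $g=\sum_m\lambda_mu_m$. Knowing the profile is
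the same as knowing the law of the number of guesses that the model predicts.

\begin{theorem}\label{th:order}
Let $c$ be any cost, let $Q$ have profile $\lambda$, and let $G_Q\in\cG_Q$. For
every guessing function $G$ and every $t\in\R$,
\begin{equation*}
 \E_Q\bigl(c(G_Q)-c(G)-t\bigr)_+\leq\sum_{m=1}^n\lambda_m\,\E(Z_m-t)_+.
\end{equation*}
\end{theorem}
\begin{proof}
Relabel the symbols separately for each $y$ so that $G_Q(i,y)=i$, and put
$a(i,y)=c(i)-c(G(i,y))$. Fix $y$ and $m$, and let $A\subseteq[m]$ have $k$
elements. The sum of $c(i)$ over $A$ is at most $C(m)-C(m-k)$. The sum of
$c(G(i,y))$ over $A$ is at least $C(k)$, because the ranks $G(i,y)$ are
distinct. Therefore $\sum_{i\in A}a(i,y)\leq S_m(k)$. Taking
$A=\{i\leq m:a(i,y)>t\}$ and using \eqref{eq:stoploss}, we get
\begin{equation}\label{eq:layer}
 \sum_{i=1}^m\bigl(a(i,y)-t\bigr)_+\leq m\,\E(Z_m-t)_+.
\end{equation}
Let $w(m,y)=Q(m,y)-Q(m+1,y)\geq0$, with $Q(n+1,y)=0$. Then
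$\sum_{m\geq i}w(m,y)=Q(i,y)$ and $\sum_y m\,w(m,y)=\lambda_m$. Multiplying
\eqref{eq:layer} by $w(m,y)$ and summing over $m$ and $y$ proves the claim.
\end{proof}

To eliminate $\lambda$, we need to know when a longer list always has a larger
reversal gain. For $k\geq0$, define
\begin{equation*}
 h(k)=k\,c(k+1)-C(k)=\sum_{i=1}^k i\,[c(i+1)-c(i)].
\end{equation*}

\begin{definition}
A cost is \emph{admissible} if $h(k+l)\geq h(k)+h(l)$ for all $k,l\geq1$. It is
\emph{strictly admissible} if it is strictly increasing and all of these
inequalities are strict.
\end{definition}

\begin{example}\label{ex:costs}
A cost is admissible whenever the increments $k\,[c(k+1)-c(k)]$ of $h$ are
nondecreasing. This covers all convex costs. For $c(k)=k^\rho$ with $\rho>0$
and for $c(k)=\log k$, the increments are, respectively,
\begin{equation*}
 \rho\int_0^1\frac{k}{k+s}(k+s)^\rho\,ds
 \qquad\text{and}\qquad\int_0^1\frac{k}{k+s}\,ds.
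\end{equation*}
Both increase strictly with $k$, so these costs are strictly admissible. The
cost $-k^\rho$ with $\rho<0$ is not admissible: it has $h(1)>0$ and
$h(k)=o(k)$, whereas admissibility forces $h(k)\geq kh(1)$.
\end{example}

\begin{lemma}\label{lm:curves}
For integers $k,l\geq0$ with $m=k+l\geq1$,
\begin{equation}\label{eq:gap}
 \Lambda_{m+1}\Bigl(\frac km\Bigr)-\Lambda_m\Bigl(\frac km\Bigr)
 =\frac{h(m)-h(k)-h(l)}{m(m+1)}.
\end{equation}
Consequently, $c$ is admissible if and only if $\Lambda_m\leq\Lambda_{m+1}$ for
all $m\geq1$.
\end{lemma}
\begin{proof}
The point $k/m$ is the average of $k/(m+1)$ and $(k+1)/(m+1)$ with weights
$l/m$ and $k/m$. Hence $m(m+1)$ times the left side of \eqref{eq:gap} equals
\begin{equation}\label{eq:gap2}
 l\,S_{m+1}(k)+k\,S_{m+1}(k+1)-(m+1)S_m(k).
\end{equation}
From the definition of $S_m$,
\begin{align*}
 S_{m+1}(k)&=S_m(k)+c(m+1)-c(l+1),\\
 S_{m+1}(k+1)&=S_m(k)+c(m+1)-c(k+1).
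\end{align*}
Thus \eqref{eq:gap2} equals $m\,c(m+1)-k\,c(k+1)-l\,c(l+1)-S_m(k)$, which is
$h(m)-h(k)-h(l)$. For the last claim, $\Lambda_{m+1}-\Lambda_m$ is concave
between consecutive multiples of $1/m$. It is therefore nonnegative on $[0,1]$
exactly when it is nonnegative at those multiples.
\end{proof}

\begin{corollary}\label{cr:order}
If $c$ is admissible, then under $Q$ we have $c(G_Q)-c(G)\icx Z_n$ for every
$G_Q\in\cG_Q$ and every guessing function $G$.
\end{corollary}
\begin{proof}
Lemma~\ref{lm:curves} and \eqref{eq:stoploss} give $Z_m\icx Z_n$ for $m\leq n$.
Now apply Theorem~\ref{th:order}.
\end{proof}

\section{Guesswork and Data Processing}\label{sec:dpi}

We now bring in the true distribution $P$. The next lemma converts a comparison
made under $Q$ into a channel, which can then be applied to $P$ and $Q$
together.

\begin{lemma}\label{lm:channel}
Let $Q,Q'$ be distributions on finite sets $\Omega,\Omega'$, and let
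$a:\Omega\to\R$ and $b:\Omega'\to\R$ satisfy
$\max_\Omega a\leq\max_{\Omega'}b$. Suppose that $a(\omega)\icx b(\omega')$
when $\omega\sim Q$ and $\omega'\sim Q'$. Then there is a channel $W$ such that
$QW=Q'$ and $\E_{PW}[b]\geq\E_P[a]$ for every distribution $P$ on $\Omega$.
\end{lemma}
\begin{proof}
By Strassen's theorem, the two laws have a coupling $(A,B)$ with
$\E[B\mid A]\geq A$. On an input $\omega$ with $Q(\omega)>0$, let $W$ draw
$\beta$ from the law of $B$ given $A=a(\omega)$, and then draw its output from
$Q'$ conditioned on $\{b=\beta\}$. On an input with $Q(\omega)=0$, let $W$
output a maximizer of $b$. If the input has law $Q$, then $\beta$ has the law
of $B$, so the output has law $Q'$. For every input $\omega$, the mean of $b$
at the output is at least $a(\omega)$. Averaging over $P$ finishes the proof.
\end{proof}

Denote the right side of \eqref{eq:intro} by
\begin{equation*}
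 U_D(\epsilon)=\sup\{\E_r[z_n]:D(r\|u_n)\leq\epsilon\}.
\end{equation*}
Every order is optimal for $u_n$, so $\bar\delta_c(r,u_n)\geq\E_r[z_n]$, with
equality when $r$ is nondecreasing. Permuting $r$ changes neither
$\bar\delta_c(r,u_n)$ nor $D(r\|u_n)$. Hence
\begin{equation}\label{eq:uniform}
 U_D(\epsilon)=\sup\{\bar\delta_c(r,u_n):D(r\|u_n)\leq\epsilon\}.
\end{equation}
In words, $U_D$ is the worst-case cost of the uniform model when its ties are
broken unfavorably. Our main result says when no other model does worse.

\begin{theorem}\label{th:main}
For a cost $c$, the following are equivalent.
\begin{enumerate}
\item[(a)] The cost $c$ is admissible.
\item[(b)] $V_D(\epsilon)=V_D^+(\epsilon)=U_D(\epsilon)$ for every $n\geq2$,
every divergence $D$, and every $\epsilon\geq0$.
\item[(c)] $V_{D_\infty}(\epsilon)=U_{D_\infty}(\epsilon)$ for every $n\geq2$
and every $\epsilon\geq0$.
\end{enumerate}
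In particular, (b) holds for $c(k)=k^\rho$ with any $\rho>0$, for
$c(k)=\log k$, and for every convex cost.
\end{theorem}
\begin{proof}
Assume (a). Lemma~\ref{lm:ties} and \eqref{eq:uniform} give
$U_D\leq V_D\leq V_D^+$. For the reverse inequality, let $D(P\|Q)\leq\epsilon$,
choose $G_Q$ attaining $\bar\delta_c(P,Q)$, and put $a=c(G_Q)-c(G_P)$. We have
$\max a\leq L=z_n(n)$, and $a\icx Z_n$ under $Q$ by Corollary~\ref{cr:order}.
Apply Lemma~\ref{lm:channel} with $Q'=u_n$ and $b=z_n$, and set $r=PW$. Then
\begin{gather*}
 D(r\|u_n)=D(PW\|QW)\leq\epsilon,\\
 \bar\delta_c(P,Q)=\E_P[a]\leq\E_r[z_n]\leq U_D(\epsilon).
\end{gather*}
This proves (b), of which (c) is a special case.

Assume (c), and fix $k,l\geq1$. Put $m=k+l$, $n=m+1$, and $\epsilon=\log(m/k)$.
Let $q=u_m$, regarded as a distribution on $[n]$, and let $p$ be uniform on
$\{l+1,\dots,m\}$. Then $D_\infty(p\|q)=\epsilon$, and the identity is optimal
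for $q$. By Lemma~\ref{lm:ties},
\begin{equation*}
 V_{D_\infty}(\epsilon)\geq\frac{S_m(k)}{k}
 =\frac mk\,\Lambda_m\Bigl(\frac km\Bigr).
\end{equation*}
The constraint $D_\infty(r\|u_n)\leq\epsilon$ says that $r_i\leq m/(kn)$ for
all $i$. Under it, $\E_r[z_n]$ is maximized by filling the coordinates
$n,n-1,\dots$ to capacity in turn, which gives
$U_{D_\infty}(\epsilon)=(m/k)\Lambda_{m+1}(k/m)$. So (c) makes the left side of
\eqref{eq:gap} nonnegative, and (a) follows.
\end{proof}

For admissible costs, $U_D(\epsilon)$ is also the minimax loss over all
deterministic rules that choose an order from $q$ and $\epsilon$. Sorting by
$q$ guarantees this value, and at $q=u_n$ every order has this worst-case loss
by symmetry.

\begin{corollary}\label{cr:kl}
Let $c$ be admissible and strictly increasing, and let
$\psi(s)=\log\E e^{sZ_n}$. The worst-case cost in relative entropy satisfies
\begin{equation}\label{eq:kl}
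 V_{\KL}\bigl(s\psi'(s)-\psi(s)\bigr)=\psi'(s),\qquad s>0.
\end{equation}
These radii cover $(0,\log n)$, while $V_\KL(0)=0$ and $V_\KL(\epsilon)=L$ for
$\epsilon\geq\log n$. For $c(k)=k$,
\begin{equation}\label{eq:pinsker}
 \bar\delta_c(P,Q)\leq\sqrt{\tfrac23(n^2-1)\,D_\KL(P\|Q)},
\end{equation}
and the constant is optimal for every $n$.
\end{corollary}
\begin{proof}
Let $r^s_k=e^{sz_n(k)-\psi(s)}/n$. For every distribution $r$,
\begin{equation}\label{eq:gibbs}
 0\leq D_\KL(r\|r^s)=D_\KL(r\|u_n)-s\,\E_r[z_n]+\psi(s),
\end{equation}
with equality at $r=r^s$. Since $\E_{r^s}[z_n]=\psi'(s)$,
Theorem~\ref{th:main} gives \eqref{eq:kl}. As $s$ runs from $0$ to $\infty$,
$r^s$ moves continuously from $u_n$ to $e_n$, so the radii cover $(0,\log n)$.
At radius $0$ only $r=u_n$ is feasible. At radius $\log n$ or more, $r=e_n$ is
feasible and gives the maximal value $L$.

Let $c(k)=k$, so that $z_n(k)=2k-n-1$ and $v=\E Z_n^2=(n^2-1)/3$. With
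$x_j=s^2/(\pi j)^2$, Euler's product gives
\begin{equation*}
 e^{\psi(s)}=\frac{\sinh ns}{n\sinh s}
 =\prod_{j\geq1}\frac{1+n^2x_j}{1+x_j}\leq\prod_{j\geq1}e^{(n^2-1)x_j}.
\end{equation*}
Thus $\psi(s)\leq vs^2/2$. By \eqref{eq:gibbs},
$U_\KL(\epsilon)\leq\inf_{s>0}(\epsilon/s+vs/2)=\sqrt{2v\epsilon}$, which
proves \eqref{eq:pinsker}. For small $s>0$, the distribution
$r_k=(1+sz_n(k))/n$ has $\bar\delta_c(r,u_n)=sv$ and
$D_\KL(r\|u_n)=vs^2/2+O(s^3)$, so the constant cannot be lowered.
\end{proof}

For $c(k)=k$, the curve \eqref{eq:kl} is twice the guessing advantage curve of
\cite[Thm.~1]{BR24}. In the same way, Theorem~\ref{th:main} turns the optimal
first-moment R\'enyi curves of \cite{BR24} into exact bounds on mismatch.

The channel argument also gives an exact result that needs no admissibility and
adapts to the model. Let $T=\{(k,m):1\leq k\leq m\leq n\}$. For a distribution
$\lambda$ on $[n]$, define on $T$
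\begin{equation*}
 Q_\lambda(k,m)=\lambda_m/m,\qquad z(k,m)=z_m(k).
\end{equation*}
In the model $Q_\lambda$, the side information is a length $m\sim\lambda$, and
the secret is uniform on $[m]$.

\begin{theorem}\label{th:profile}
Let $c$ be any cost, $D$ any divergence, and $\epsilon\geq0$. The supremum of
$\bar\delta_c(P,Q)$, over all finite $\cY$ and all $P,Q$ such that $Q$ has
profile $\lambda$ and $D(P\|Q)\leq\epsilon$, equals
\begin{equation}\label{eq:profile}
 \sup\{\E_R[z]:R\text{ on }T,\ D(R\|Q_\lambda)\leq\epsilon\}.
\end{equation}
Hence $V_D^+(\epsilon)$ is the supremum of \eqref{eq:profile} over $\lambda$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:order}, Lemma~\ref{lm:channel} applies to $a=c(G_Q)-c(G_P)$,
$Q'=Q_\lambda$, and $b=z$, since $\max a\leq L=z(n,n)$. Taking $R=PW$ proves
the upper bound.

Conversely, regard $R$ and $Q_\lambda$ as distributions on $[n]\times\cY$ with
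$\cY=[n]$. The inclusion is a channel, so it does not increase $D$. The
function $G(k,m)=k$ is optimal for $Q_\lambda$, and $Q_\lambda$ has profile
$\lambda$. Comparing $G$ with the function that reverses the first $m$ symbols
when $y=m$ gives $\bar\delta_c(R,Q_\lambda)\geq\E_R[z]$. The last assertion
follows from Lemma~\ref{lm:ties}.
\end{proof}

One consequence is a bound in which $n$ does not appear.

\begin{corollary}\label{cr:chi}
If $c(k)=k$ and $\chi^2(P\|Q)<\infty$, then
\begin{equation*}
 \bar\delta_c(P,Q)^2\leq\chi^2(P\|Q)\;\E_Q[G_Q(G_Q-1)].
\end{equation*}
Equality holds for $Q=Q_\lambda$ and $P=(1+sz)Q_\lambda$, for every $\lambda$
and every $0\leq s\leq1/(n-1)$.
\end{corollary}
\begin{proof}
Under $Q_\lambda$, the function $z$ has mean zero and variance
$v=\sum_m\lambda_m(m^2-1)/3$. Since $\E[K(K-1)]=(m^2-1)/3$ for $K\sim u_m$, and
$G_Q$ has law $\sum_m\lambda_mu_m$ under $Q$, we have $v=\E_Q[G_Q(G_Q-1)]$. By
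Cauchy--Schwarz, \eqref{eq:profile} is at most $\sqrt{v\epsilon}$ when
$D=\chi^2$. The stated pair has $\chi^2(P\|Q)=s^2v$ and
$\bar\delta_c(P,Q)\geq\E_P[z]=sv$.
\end{proof}

\section{Guesswork and Total Variation}\label{sec:tv}

We return to the distance used in \cite{MEDM23}. Let $\Lambda_n^*$ be the least
concave majorant of $\Lambda_1,\dots,\Lambda_n$. Its graph is the upper
boundary of the convex hull of the points $(k/m,S_m(k)/m)$ with $m\in[n]$ and
$0\leq k\leq m$. It is piecewise linear and symmetric about $1/2$. Its slopes
lie in $[-L,L]$, because $0\leq\Lambda_m(x)\leq L\min\{x,1-x\}$ for $m\leq n$.

\begin{theorem}\label{th:tv}
For every cost and every $\epsilon\in[0,1]$,
\begin{equation}\label{eq:tv-all}
 V_\TV^+(\epsilon)=L\epsilon+\Lambda_n^*(\epsilon).
\end{equation}
If the cost is admissible, then
\begin{equation}\label{eq:tv}
 V_\TV(\epsilon)=V_\TV^+(\epsilon)=L\epsilon+\Lambda_n(\epsilon).
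\end{equation}
For $c(k)=k$, this value is given by \eqref{eq:first}.
\end{theorem}
\begin{proof}
Let $\dtv(P,Q)\leq\epsilon$ and $a=c(G_Q)-c(G_P)$. Let $t\in[-L,L]$ be the
slope of a linear piece of $\Lambda_n^*$ containing $1-\epsilon$. Then
\begin{align}
 \E_P[a]&\leq t+\E_P(a-t)_+\nonumber\\
 &\leq t+\epsilon(L-t)+\E_Q(a-t)_+\label{eq:t1}\\
 &\leq t+\epsilon(L-t)+\sum_m\lambda_m\E(Z_m-t)_+\label{eq:t2}\\
 &\leq t+\epsilon(L-t)+\max_x\bigl[\Lambda_n^*(x)-tx\bigr]\label{eq:t3}\\
 &=L\epsilon+\Lambda_n^*(\epsilon).\nonumber
\end{align}
Here \eqref{eq:t1} holds because $0\leq(a-t)_+\leq L-t$, \eqref{eq:t2} is
Theorem~\ref{th:order}, and \eqref{eq:t3} uses \eqref{eq:stoploss}. The last
step uses symmetry and the fact that the maximum is attained at
$x=1-\epsilon$.

For the lower bound, write the point $(1-\epsilon,\Lambda_n^*(1-\epsilon))$ as
a convex combination $\sum_j\theta_j\,(k_j/m_j,S_{m_j}(k_j)/m_j)$. Put
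$\lambda=\sum_j\theta_je_{m_j}$ and
\begin{equation*}
 R=\epsilon\,e_{(n,n)}
 +\sum_j\frac{\theta_j}{m_j}\sum_{i=m_j-k_j+1}^{m_j}e_{(i,m_j)}.
\end{equation*}
The double sum has mass $1-\epsilon$ and is pointwise at most $Q_\lambda$, so
$\dtv(R,Q_\lambda)\leq\epsilon$. Also
$\E_R[z]=L\epsilon+\Lambda_n^*(1-\epsilon)$. Theorem~\ref{th:profile} now gives
\eqref{eq:tv-all}.

If $c$ is admissible, then $\Lambda_n^*=\Lambda_n$ by Lemma~\ref{lm:curves},
and $V_\TV=V_\TV^+$ by Theorem~\ref{th:main}. For $c(k)=k$ we have $L=n-1$ and
$S_n(k)=k(n-k)$. With $k=\lfloor n\epsilon\rfloor$,
\begin{equation*}
 \Lambda_n(\epsilon)=\frac{k(n-k)}{n}+\Bigl(\epsilon-\frac kn\Bigr)(n-2k-1),
\end{equation*}
and adding $(n-1)\epsilon$ yields \eqref{eq:first}.
\end{proof}

The bound of \cite{MEDM23} exceeds \eqref{eq:first} by
$k\,(2\epsilon-(k+1)/n)$. This is positive for every $\epsilon>1/n$ and equals
$n\epsilon^2+O(1)$, so the two differ in the leading term when $\epsilon>0$ is
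fixed and $n$ grows.

\begin{example}
Let $n=5$ and $\epsilon=1/2$, where $2(n-1)\epsilon$ equals the trivial bound
$4$. Moving mass $1/2$ from the first symbols of $u_5$ to the last one gives
$p=(0,0,0.1,0.2,0.7)$. The identity order takes $4.6$ guesses on average under
$p$, and the optimal order takes $1.4$. The difference $3.2$ is the value of
\eqref{eq:first}. For the second moment, the same pair gives $21.6-2.4=19.2$,
which is the value of \eqref{eq:tv}.
\end{example}

The example breaks the ties of $u_5$ against the guesser. With the favorable
convention in $\delta_c$, the worst case can only be approached. The next
proposition, proved in Appendix~\ref{app:strict}, applies to all positive
moments and to the logarithm.

\begin{proposition}\label{pr:strict}
If $c$ is strictly admissible and $0<\epsilon\leq1-1/n$, then
$\delta_c(p,q)<L\epsilon+\Lambda_n(\epsilon)$ for all distributions $p,q$ on
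$[n]$ with $\dtv(p,q)\leq\epsilon$.
\end{proposition}

Without admissibility, \eqref{eq:tv} can fail.

\begin{example}
Let $c(1)=0$ and $c(k)=1$ for $k\geq2$, so that $h(k)=1$ for all $k\geq1$. For
$n=3$ and $\epsilon=1/2$, the right side of \eqref{eq:tv} is $5/6$. However,
$q=(1/2,1/2,0)$ and $p=(0,1,0)$ are at distance $1/2$ and have
$\bar\delta_c(p,q)=1$.
\end{example}

For a general cost and no side information, models with at most two distinct
positive probabilities suffice. We prove this in Appendix~\ref{app:allcosts}.

\begin{proposition}\label{pr:allcosts}
Let $c$ be any cost, let $\epsilon\in[0,1]$, and put
$F(p)=\sum_ip_i\,[c(i)-c(G_p(i))]$. Then $V_\TV(\epsilon)$ is the largest value
of $F(r+\epsilon e_j)$ over the following $O(n^4)$ candidates.
\begin{enumerate}
\item[(i)] For some $m\in[n]$, the vector $r$ is obtained from $u_m$ by
deleting mass $\epsilon$, emptying the smallest indices first, and
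$j\in\{m,n\}$.
\item[(ii)] For some $0\leq k\leq m\leq k'\leq m'\leq n$ with $1\leq m<m'$, the
vector $r$ equals $\theta u_m+(1-\theta)u_{m'}$ on $(k,m]\cup(k',m']$ and zero
elsewhere, and $j\in\{m,m',n\}$. Here $\theta$ solves the linear equation
$\sum_ir_i=1-\epsilon$, and the tuple is discarded unless there is exactly one
solution in $(0,1)$.
\end{enumerate}
\end{proposition}

\section{Conclusions and Future Work}\label{sec:conclusion}

For an admissible cost, every mismatched pair can be sent through a channel
that makes the model uniform without lowering $\bar\delta_c$. This reduces the
worst case to a single ball around $u_n$ for every positive moment and every
divergence, and it answers the questions of \cite{MEDM23} on higher moments and
on distances that satisfy data processing. Admissibility is also necessary for
the reduction to hold on all alphabets and for all divergences.

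Two questions remain. For an inadmissible cost without side information, we
have computed the worst case only in total variation; for other divergences
Theorem~\ref{th:profile} supplies an upper bound. We have also considered only
deterministic orders. It would be useful to know the minimax loss of a guesser
who knows the radius and may randomize.

\appendices

\section{Proof of Proposition~\ref{pr:strict}}\label{app:strict}

\begin{proof}
By Theorem~\ref{th:tv}, it suffices to exclude equality. Suppose that
$\delta_c(p,q)=L\epsilon+\Lambda_n(\epsilon)$, a positive number. Let $G_q$
attain $\delta_c(p,q)$, put $a=c(G_q)-c(G_p)$, and let
$j=\lceil n\epsilon\rceil\in[n-1]$. The interval $[1-j/n,\,1-(j-1)/n]$ contains
$1-\epsilon$, and $\Lambda_n^*=\Lambda_n$ has slope $t=z_n(j)$ on it. With this
$t$, both \eqref{eq:t2} and \eqref{eq:t3} must be equalities:
\begin{equation}\label{eq:equal}
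 \E_q(a-t)_+=\sum_m\lambda_m\E(Z_m-t)_+=\E(Z_n-t)_+.
\end{equation}
We show that $G_p\in\cG_q$, which gives the contradiction $\delta_c(p,q)=0$.

If $j=1$, then $t=-L$, so $a-t$ and $Z_n-t$ are nonnegative. Now
\eqref{eq:equal} gives $\E_q[a]=\E Z_n=0$. Thus $G_p$ minimizes $\E_q[c(G)]$,
and $G_p\in\cG_q$ because $c$ is strictly increasing.

If $2\leq j\leq n-1$, then $-L<t<L$. Fix $m<n$, and let $x=k/m$ maximize
$\Lambda_m(x)-tx$. If $0<k<m$, then \eqref{eq:gap} and strict admissibility
give $\Lambda_m(x)<\Lambda_{m+1}(x)\leq\Lambda_n(x)$. If $x\in\{0,1\}$, then
$\Lambda_m(x)=\Lambda_n(x)$, but $x$ does not maximize $\Lambda_n(x)-tx$, since
the first and last slopes of $\Lambda_n$ are $L>t$ and $-L<t$. In both cases
\eqref{eq:stoploss} yields $\E(Z_m-t)_+<\E(Z_n-t)_+$. Hence \eqref{eq:equal}
forces $\lambda_n=1$. This means that $q=u_n$, for which every order is
optimal.
\end{proof}

\section{Proof of Proposition~\ref{pr:allcosts}}\label{app:allcosts}

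\begin{proof}
By Lemma~\ref{lm:ties} and relabeling, $V_\TV(\epsilon)$ is the supremum of
$F(p)$ over pairs with $q$ nonincreasing and $\dtv(p,q)\leq\epsilon$. Let $\Pi$
be the polytope of pairs $(q,r)$ such that $q$ is a nonincreasing distribution,
$0\leq r\leq q$, and $\sum_ir_i=1-\epsilon$. Since
$\sum_i\min\{p_i,q_i\}=1-\dtv(p,q)$, the feasible $p$ are exactly the vectors
$r+\epsilon w$ with $(q,r)\in\Pi$ and $w$ a distribution. In particular, all
the listed candidates are feasible.

The function $F(p)=\max_G\sum_ip_i[c(i)-c(G(i))]$ is convex. Its maximum is
therefore attained with $w=e_j$ and $(q,r)$ a vertex of $\Pi$. Suppose that $q$
takes $b$ distinct positive values and that $0<r_i<q_i$ for exactly $f$
indices. Perturb these $b+f$ numbers while preserving the level sets and zeros
of $q$ and all relations $r_i=0$ and $r_i=q_i$. A small perturbation and its
negative both stay in $\Pi$ provided that the two linear equations
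$\sum_iq_i=1$ and $\sum_ir_i=1-\epsilon$ still hold. At a vertex, these
equations must therefore determine the $b+f$ numbers uniquely. In particular,
$b+f\leq2$.

The level sets of $q$ are intervals, which we call blocks. Permuting $r$ within
blocks keeps $(q,r)$ a vertex. First permute $r$ and $w$ together within blocks
so that $p$ is nondecreasing on each block. This leaves $\E_p[c(G_p)]$
unchanged and does not decrease $\sum_ip_ic(i)$, so $p$ remains a maximizer.
Choose $G_p$ by breaking ties in favor of larger indices. It is then decreasing
on each block, so $a_i=c(i)-c(G_p(i))$ is nondecreasing on each block. Next,
sort $r$ into nondecreasing order on each block and move $j$ to the end of its
block. The resulting feasible distribution $p'$ satisfies
\begin{equation*}
 F(p')\geq\sum_ip'_ia_i\geq\sum_ip_ia_i=F(p),
\end{equation*}
so it too is a maximizer.

If $b=1$, then $q=u_m$ for some $m$ and $f\leq1$, so $p'$ is of type (i). If
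$b=2$, then $f=0$ and $q=\theta u_m+(1-\theta)u_{m'}$ with $m<m'$ and
$0<\theta<1$. On each of the two positive blocks, $r$ is first zero and then
equal to $q$. The uniqueness noted above shows that
$\sum_ir_i=1-\epsilon$ determines $\theta$, so $p'$ is of type (ii).
\end{proof}

\end{document}
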